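\documentclass[3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{exam}{Example}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}

\allowdisplaybreaks
\begin{document}

\begin{frontmatter}

\title{Exact adjoints of partitioned Runge--Kutta methods:\\
characterization, minimal stage numbers and an order barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which Runge--Kutta-type discretizations of the adjoint system give the exact gradient of a function of a partitioned Runge--Kutta (PRK) solution.
Matsuda and Miyatake found sufficient conditions, for two blocks and nonzero weights, within a class of generalized PRK methods.
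We allow any number of blocks, any weights, any prescribed pattern of dependence between the blocks and any number of adjoint stages.
Exactness is required for all smooth systems with the given pattern, in every dimension and for small step sizes.
We give necessary and sufficient conditions, show that they can always be met, and find the minimal number of stages for fully coupled systems.
If the forward method is consistent, an exact ordinary PRK method exists if and only if the forward method conserves the linear invariants of all systems with the given pattern.
Otherwise we determine the best possible order of the gradient error: a PRK method attains it, and no solver that preserves constant solutions of the adjoint system exceeds it.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Let $x_n(\theta)\approx x(nh)$ be a numerical solution, with step size $h$, of the initial value problem
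\begin{equation}\label{eq:ode}
\frac{\rmd}{\rmd t}x(t)=f(x(t)),\qquad x(0)=\theta\in\bbR^d,
\end{equation}
where $f$ is smooth.
Given a continuously differentiable $C:\bbR^d\to\bbR$, we wish to compute $\nabla_\theta C(x_N(\theta))$.
The adjoint method does so by integrating a linear system backward in time.
An arbitrary discretization of that system only approximates the gradient.
When the objective is defined through the numerical solution, as in the training of neural networks built from ODE solvers~\cite{mmy21}, one wants a discretization that introduces no error at all.

Sanz-Serna~\cite{ss16} showed that if \eqref{eq:ode} is solved by a Runge--Kutta (RK) method with nonzero weights, a second RK method for the adjoint system achieves this; see also Hager~\cite{ha00}.
For vanishing weights he derived a limiting formula that is not in RK form, and it was later recast in~\cite{mmy21}.
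Matsuda and Miyatake~\cite{mm21} treated partitioned RK (PRK) methods with two blocks and nonzero weights.
They introduced generalized PRK (GPRK) methods, which have one tableau for each block of the Jacobian, and gave sufficient conditions for exactness.
Their formula is a PRK method if the two weight vectors agree or the system is separable.
They also state that PRK methods do not suffice in general, but do not prove an impossibility theorem.

More general forward methods have also been studied.
Narayanamurthi, R\"omer and Sandu~\cite{nrs20} derived the discrete adjoint of a generalized additive RK method, and showed that it is a method of the same kind when the weights are nonzero.
Tran, Southworth and Leok~\cite{tsl24} identified the discrete adjoint of any one-step method with its cotangent lift.
The linear map that has to be computed is therefore known.
These results do not say which RK-type formulas are equal to that map, once the number of stages and the points at which the Jacobian is evaluated may be chosen freely.

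We answer this question for every PRK method.
The number of blocks and the weights are arbitrary, and so is the pattern that prescribes which blocks each part of $f$ depends on.
Exactness is required for all systems with that pattern, in all dimensions and for small $h$.
The results are as follows.
\begin{itemize}
\item A finite set of algebraic conditions is necessary and sufficient for a GPRK method with any number of stages to be exact (Theorem~\ref{thm:char}).
\item The conditions can be met even if weights vanish.
For fully coupled systems, the minimal number of adjoint stages is the number of distinct forward stages that influence the result, plus the number of those at which some block has zero weight and yet influences the result (Theorem~\ref{thm:stages}).
In particular, every RK method has an exact RK adjoint.
\item We determine which tableaux of an exact GPRK method can be made equal (Theorem~\ref{thm:share}).
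For a consistent forward method, an exact PRK adjoint exists if and only if the forward method conserves linear invariants.
If it does not, we find the optimal order of the gradient error among all solvers that preserve constant solutions of the adjoint system (Corollary~\ref{cor:prk}).
\end{itemize}
The freedom to choose evaluation points matters.
Example~\ref{ex:top} gives a method with unequal weights that has an exact PRK adjoint, but none that uses only the forward stages.

Section~\ref{sec:prelim} fixes the setting and recalls the theorem of~\cite{mm21}.
The main results are proved in Section~\ref{sec:main} and illustrated in Section~\ref{sec:examples}.
Section~\ref{sec:conclusion} comments on their scope.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Adjoint method}

We split $x$ and $f$ into $m\ge1$ blocks $x^{[\nu]}$ and $f^{[\nu]}$, and fix nonempty sets $D_1,\dots,D_m\subset\{1,\dots,m\}$, called the \emph{pattern}.
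A $C^\infty$ vector field is \emph{admissible} if each $f^{[\nu]}$ depends only on the blocks $x^{[\mu]}$ with $\mu\in D_\nu$.
The dimensions of the blocks are arbitrary.
The \emph{full} pattern, in which every $D_\nu$ is $\{1,\dots,m\}$, imposes no restriction.
Separable systems have $D_1=\{2\}$ and $D_2=\{1\}$.
With $\cN_\mu=\{\nu:\mu\in D_\nu\}$, the adjoint system reads
\begin{equation}\label{eq:adj}
\frac{\rmd}{\rmd t}\lambda^{[\mu]}
=-\sum_{\nu\in\cN_\mu}\bigl(\nabla_{x^{[\mu]}}f^{[\nu]}(x)\bigr)^\top\lambda^{[\nu]},
\qquad \mu=1,\dots,m.
\end{equation}

The \emph{forward method} is an $s$-stage PRK method $x_{n+1}=\Phi_h(x_n)$:
\begin{equation}\label{eq:prk}
x_{n+1}^{[\nu]}=x_n^{[\nu]}+h\sum_{i=1}^s b_i^{[\nu]}f^{[\nu]}(X_i),
\qquad
X_i^{[\nu]}=x_n^{[\nu]}+h\sum_{j=1}^s a_{ij}^{[\nu]}f^{[\nu]}(X_j).
\end{equation}
It is \emph{consistent} if $\sum_i b_i^{[\nu]}=1$ for every $\nu$.
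Throughout, $h$ is so small that the stage equations are solved by fixed-point iteration from $X_i=x_n$.
The stages are then smooth in $(x_n,h)$, and analytic if $f$ is a polynomial.

By the chain rule, the recursion
\begin{equation}\label{eq:exact}
\lambda_n=\nabla\Phi_h(x_n)^\top\lambda_{n+1}
\end{equation}
carries $\lambda_N=\nabla_xC(x_N)$ to $\lambda_0=\nabla_\theta C(x_N(\theta))$.
Conversely, taking $N=1$ and $C$ linear shows that a one-step formula that always gives the gradient satisfies \eqref{eq:exact}.

\subsection{Exact gradient calculation}

An \emph{extension} of the forward method is obtained by appending finitely many stages that have zero weights and do not enter the equations for $X_1,\dots,X_s$.
Their own coefficients are arbitrary, so the stages of any other PRK method started at $x_n$ can be appended.
The map $\Phi_h$ does not change.

An $r$-stage \emph{GPRK method} for \eqref{eq:adj} consists of an extension, a \emph{node map} $\sigma$ from $\{1,\dots,r\}$ to the stage indices of that extension, and a tableau $(A^{[\mu\nu]},B^{[\mu\nu]})\in\bbR^{r\times r}\times\bbR^r$ for each pair with $\mu\in D_\nu$.
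It is defined by
\begin{align*}
\lambda_{n+1}^{[\mu]}&=\lambda_n^{[\mu]}-h\sum_{\nu\in\cN_\mu}\sum_{j=1}^r B_j^{[\mu\nu]}l_j^{[\mu\nu]},\\
l_k^{[\mu\nu]}&=\bigl(\nabla_{x^{[\mu]}}f^{[\nu]}(X_{\sigma(k)})\bigr)^\top\Lambda_k^{[\nu]},\qquad k=1,\dots,r,\\
\Lambda_k^{[\mu]}&=\lambda_n^{[\mu]}-h\sum_{\nu\in\cN_\mu}\sum_{j=1}^r A_{kj}^{[\mu\nu]}l_j^{[\mu\nu]},\qquad k=1,\dots,r.
\end{align*}
It is a \emph{PRK method} if $(A^{[\mu\nu]},B^{[\mu\nu]})$ is independent of $\nu$.
Put $M^{[\mu\nu]}=\one(B^{[\mu\nu]})^\top-A^{[\mu\nu]}$, where $\one=(1,\dots,1)^\top$.
Backward in time, the method becomes
\begin{equation}\label{eq:back}
\lambda_n^{[\mu]}=\lambda_{n+1}^{[\mu]}+h\sum_{\nu,j}B_j^{[\mu\nu]}l_j^{[\mu\nu]},
\qquad
\Lambda_k^{[\mu]}=\lambda_{n+1}^{[\mu]}+h\sum_{\nu,j}M_{kj}^{[\mu\nu]}l_j^{[\mu\nu]}.
\end{equation}
For small $h$ this defines a matrix $S_h(x_n)$ with $\lambda_n=S_h(x_n)\lambda_{n+1}$.
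The method is \emph{exact} if, for every admissible $f$ and every $x_n$, we have $S_h(x_n)=\nabla\Phi_h(x_n)^\top$ for all sufficiently small $h>0$.

\begin{theorem}[\cite{mm21}]\label{thm:mm}
Let $m=2$, let the pattern be full, and let all weights $b_i^{[\nu]}$ be nonzero.
A GPRK method with $r=s$ and $\sigma(i)=i$ is exact if
\begin{equation}\label{eq:mm}
B_i^{[\mu\nu]}=b_i^{[\nu]},\qquad
b_i^{[\mu]}A_{ij}^{[\mu\nu]}+B_j^{[\mu\nu]}a_{ji}^{[\mu]}=b_i^{[\mu]}B_j^{[\mu\nu]}
\end{equation}
for all $i,j,\mu,\nu$.
\end{theorem}

\subsection{Coinciding stages}
\label{sec:classes}

A converse has to allow for stages that always coincide.
We use a blockwise version of the classical reduction of RK methods~\cite[Section~IV.12]{hw96}.

We construct equivalence relations $\sim_1,\dots,\sim_m$ on $\{1,\dots,s\}$.
For $E\subset\{1,\dots,m\}$, an \emph{$E$-class} is a class of the relation ``$i\sim_\mu j$ for all $\mu\in E$''.
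Initially all indices are equivalent.
In each round we retain $i\sim_\mu j$ exactly when
\begin{equation}\label{eq:refine}
\sum_{k\in K}a_{ik}^{[\mu]}=\sum_{k\in K}a_{jk}^{[\mu]}
\quad\text{for every current $D_\mu$-class $K$.}
\end{equation}
After at most $m(s-1)$ rounds nothing changes any more.
Unless stated otherwise, relations and classes refer to this final state.

\begin{lemma}\label{lem:sep}
\begin{enumerate}
\item[(a)] If $i\sim_\mu j$, then $X_i^{[\mu]}=X_j^{[\mu]}$ for every admissible $f$.
\item[(b)] There is an admissible polynomial field $f_*$ such that, for $x_n=0$ and all small $h>0$, we have $X_i^{[\mu]}\ne X_j^{[\mu]}$ whenever $i\not\sim_\mu j$.
For each such $h$ and each $E$-class $K$, some polynomial of degree less than $s$ in the blocks of $E$ equals $1$ at $X_i$ for $i\in K$ and $0$ at the other stages.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The starting value of the fixed-point iteration has the asserted property.
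If an iterate has it, then $f^{[\mu]}(X_k)$ is constant on $D_\mu$-classes, and by \eqref{eq:refine} the next iterate has it as well.

(b) A function on at most $s$ distinct points is interpolated by a polynomial of degree less than $s$, so the second assertion follows from the first.
We prove the first for the relations after each round, starting with $f=0$.
Suppose that a polynomial field works for the current relations.
For each $\mu$ and each monomial $g$ of degree less than $s$ in the existing variables of the blocks in $D_\mu$, append to block $\mu$ a variable with derivative $g$ and initial value $0$.
The enlarged field is admissible and the old stage components are unchanged.
The new components of $X_i^{[\mu]}$ are $h\sum_k a_{ik}^{[\mu]}g(X_k)$.

Suppose that \eqref{eq:refine} fails for $i,j$ and $K$.
By the induction hypothesis and interpolation, the indicator of $K$ is a linear combination of the vectors $(g(X_k))_k$.
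Hence $X_i^{[\mu]}$ and $X_j^{[\mu]}$ differ in one of the new components.
\end{proof}

A \emph{slope} is a pair $v=(\nu,K)$ in which $K$ is a $D_\nu$-class.
It stands for the common value of $f^{[\nu]}(X_i)$, $i\in K$.
Let $\cV_\nu$ be the set of slopes of block $\nu$.
For $v=(\nu,K)$ and $w=(\kappa,L)$ we write $v\to w$ if $\nu\in D_\kappa$, and we put
\[
b_v=\sum_{i\in K}b_i^{[\nu]},\qquad
a_{wv}=\sum_{i\in K}a_{ji}^{[\nu]}\quad(v\to w,\ j\in L).
\]
By \eqref{eq:refine}, the last sum does not depend on $j\in L$.
A \emph{chain} is a sequence $\omega=(v_1\to\dots\to v_p)$ with $p\ge1$; repetitions are allowed.
We write $\nu_t$ for the block of $v_t$ and set
\[
\varphi(\omega)=a_{v_2v_1}a_{v_3v_2}\cdots a_{v_pv_{p-1}}b_{v_p}.
\]
A slope is \emph{active} if some chain starting from it has $\varphi(\omega)\neq0$.
Thus it is active if it has a nonzero weight or feeds, directly or indirectly, into a slope with a nonzero weight.

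\begin{remark}\label{rem:ext}
By Lemma~\ref{lem:sep}, an extension does not alter the relations among the original stages.
Each original slope therefore corresponds to one slope of the extension, and the numbers $b_v$ and $a_{wv}$ are preserved.
Every other slope $v$ of the extension has $b_v=0$, and $a_{wv}=0$ for original $w$.
Hence the active slopes and their weights are the same for all extensions.
\end{remark}

\section{Partitioned Runge--Kutta methods and their adjoints}
\label{sec:main}

\subsection{Conditions for exactness}

Fix a GPRK method.
In this subsection, $s$ and the slopes refer to its extension.
For $v=(\nu,K)$, let $P_v$ be the coordinate projection of $\bbR^r$ onto the indices in $\sigma^{-1}(K)$.
Define
\[
y(\omega)=P_{v_1}M^{[\nu_1\nu_2]}P_{v_2}\cdots M^{[\nu_{p-1}\nu_p]}P_{v_p}\one,
\qquad
W_v=\operatorname{span}\{y(\omega):\omega\text{ starts from }v\}.
\]
Chains of length at most $mr$ span these spaces.
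Indeed, if admitting one more length enlarges none of the spans, they never grow again, and the sum of their dimensions is at most $mr$.
The use of such spaces to compare two series is standard in the theory of rational series~\cite{br11}.

\begin{theorem}\label{thm:char}
For any pattern and any forward PRK method, a GPRK method is exact if and only if, for every $\nu$, every $v\in\cV_\nu$ and every $\mu\in D_\nu$,
\begin{align}
(B^{[\mu\nu]})^\top P_v\one&=b_v,\label{eq:c1}\\
(B^{[\mu\nu]})^\top P_vM^{[\nu\kappa]}y&=a_{wv}\,(B^{[\nu\kappa]})^\top y
\qquad(\kappa\in\cN_\nu,\ w\in\cV_\kappa,\ y\in W_w).\label{eq:c2}
\end{align}
In that case \eqref{eq:exact} holds under a step size restriction that is uniform for $x_n$ in a compact set, and $\lambda_N=\nabla_xC(x_N)$ gives $\lambda_0=\nabla_\theta C(x_N(\theta))$.
\end{theorem}

\begin{proof}
We first show that \eqref{eq:c1} and \eqref{eq:c2} together are equivalent to
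\begin{equation}\label{eq:chains}
(B^{[\mu\nu_1]})^\top y(\omega)=\varphi(\omega)
\quad\text{for all chains $\omega$ and all $\mu\in D_{\nu_1}$.}
\end{equation}
For chains of length one this is \eqref{eq:c1}.
If $\omega$ consists of $v\in\cV_\nu$ followed by a chain $\omega'$ starting from $w\in\cV_\kappa$, then
$y(\omega)=P_vM^{[\nu\kappa]}y(\omega')$ and $\varphi(\omega)=a_{wv}\varphi(\omega')$.
So if \eqref{eq:chains} holds for $\omega'$, it holds for $\omega$ exactly when \eqref{eq:c2} holds for $y=y(\omega')$.
Induction on the length and linearity give the equivalence.

Next we expand $\nabla\Phi_h^\top$ and $S_h$.
For $v=(\nu,K)$, $\mu\in D_\nu$ and $i\in K$, put
\[
Z_{\mu v}=h\bigl(\nabla_{x^{[\mu]}}f^{[\nu]}(X_i)\bigr)^\top,
\qquad
Z_{\mu\omega}=Z_{\mu v_1}Z_{\nu_1v_2}\cdots Z_{\nu_{p-1}v_p}.
\]
Differentiate \eqref{eq:prk} with respect to $x_n$ in a direction $\delta$, and let $\xi_v$ be the derivative of $hf^{[\nu]}(X_i)$.
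For $w\in\cV_\kappa$ we obtain
\[
\xi_w=\sum_{\nu\in D_\kappa}Z_{\nu w}^\top\Bigl(\delta^{[\nu]}+\sum_{v\in\cV_\nu}a_{wv}\xi_v\Bigr),
\qquad
(\nabla\Phi_h\,\delta)^{[\kappa]}=\delta^{[\kappa]}+\sum_{w\in\cV_\kappa}b_w\xi_w.
\]
This system and \eqref{eq:back} express $\nabla\Phi_h^\top$ and $S_h$ as rational functions of the entries of the matrices $Z_{\mu v}$, regular at $Z=0$.
Solving both by Neumann series, we find that the $(\mu,\kappa)$ block of $S_h-\nabla\Phi_h^\top$ is
\begin{equation}\label{eq:series}
\sum_{\omega:\ \mu\in D_{\nu_1},\ \nu_p=\kappa}
\Bigl((B^{[\mu\nu_1]})^\top y(\omega)-\varphi(\omega)\Bigr)Z_{\mu\omega}.
\end{equation}
The Neumann series converge for small $h$, uniformly for $x_n$ in a compact set.
Thus \eqref{eq:chains} implies exactness and the last assertion of the theorem.

Conversely, assume that the method is exact.
Fix a chain $\omega$ of length $p$ and $\mu\in D_{\nu_1}$.
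Add variables with zero derivative to the field $f_*$ of Lemma~\ref{lem:sep}, so that every block has dimension greater than $p$, and take $x_n=0$.
Consider $f_*+g$, where $g$ lies in the finite-dimensional space of admissible polynomial fields of degree less than $2s$.
There are $h_1>0$ and a ball $U$ about $g=0$ such that, for $|h|<h_1$ and $g\in U$, the stage iteration is a contraction on a fixed neighbourhood of the origin and the Neumann series converge.
For each $g\in U$, the matrix $S_h-\nabla\Phi_h^\top$ is analytic in $h\in(-h_1,h_1)$.
It vanishes for small $h>0$, and hence on the whole interval.

Now fix $h\in(0,h_1)$ for which Lemma~\ref{lem:sep}(b) holds, and let $X_i$ be the stages for $f_*$.
For $v=(\nu,K)$ choose $i_v\in K$, and let $\ell_v$ be the polynomial of that lemma for the $D_\nu$-class $K$.
Given small matrices $H_{v\rho}$, put
\[
g^{[\nu]}(x)=\sum_{v\in\cV_\nu}\ell_v(x)^2\sum_{\rho\in D_\nu}H_{v\rho}\bigl(x^{[\rho]}-X_{i_v}^{[\rho]}\bigr).
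\]
This field belongs to $U$ and vanishes at every $X_i$, so $f_*+g$ has the same stages as $f_*$.
It changes $Z_{\rho v}$ by $hH_{v\rho}^\top$.
The rational function $S_h-\nabla\Phi_h^\top$ of $Z$ therefore vanishes on a nonempty open set, and so identically.
In particular, the part of \eqref{eq:series} of degree $p$ vanishes for every $Z$.

Let $e_0,\dots,e_p$ be the first $p+1$ coordinate vectors in each block, put $\nu_0=\mu$, and choose
\[
Z_{\rho w}=\sum_{1\le t\le p:\ (\nu_{t-1},v_t)=(\rho,w)}e_{t-1}e_t^\top .
\]
For a chain $\omega'$ of length $p$, the number $e_0^\top Z_{\mu\omega'}e_p$ is $1$ if $\omega'=\omega$ and $0$ otherwise.
Hence the coefficient of $Z_{\mu\omega}$ in \eqref{eq:series} is zero, which is \eqref{eq:chains}.
\end{proof}

\begin{remark}
Let $r=s$ and $\sigma(i)=i$.
Summing \eqref{eq:mm} over $i\in K$ gives \eqref{eq:c1} and \eqref{eq:c2}, so Theorem~\ref{thm:mm} is recovered.
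If all $D_\nu$-classes are singletons, each $W_w$ is a coordinate axis and the two sets of conditions coincide.
For such methods \eqref{eq:mm} is also necessary.
\end{remark}

\subsection{Number of stages}

We now solve the conditions.
For a slope $v$, define
\[
n_v=\begin{cases}
0&\text{if $v$ is not active},\\
1&\text{if }b_v\ne0,\\
2&\text{if $v$ is active and }b_v=0.
\end{cases}
\]
For the full pattern the $D_\nu$-classes do not depend on $\nu$.
In that case, let $s_{\mathrm a}$ be the number of classes that carry an active slope, and $s_{\mathrm z}$ the number that carry an active slope of weight zero.

\begin{theorem}\label{thm:stages}
\begin{enumerate}
\item[(a)] For any pattern, an exact GPRK method with a given node map $\sigma$ exists if and only if $|\sigma^{-1}(K)|\ge n_v$ for every slope $v=(\nu,K)$ of the extension.
In particular, every forward PRK method has an exact GPRK adjoint with at most $2s$ stages.
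\item[(b)] For the full pattern, the minimal number of stages of an exact GPRK method is $s_{\mathrm a}+s_{\mathrm z}$.
It is attained by a method in which $(A^{[\mu\nu]},B^{[\mu\nu]})=(A^{[\mu\kappa]},B^{[\mu\kappa]})$ for all $\mu$ whenever $b_{(\nu,K)}=b_{(\kappa,K)}$ for all classes $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let the method be exact, and take $\mu\in D_\nu$.
If $v$ is active, \eqref{eq:chains} shows that $P_vB^{[\mu\nu]}\ne0$.
By \eqref{eq:c1} the entries of this vector sum to $b_v$, so at least two are nonzero if $b_v=0$.
This proves necessity.

For sufficiency, let $e_k$ be the coordinate vectors of $\bbR^r$, and define
\[
\gamma_v=\begin{cases}
0&\text{if }\sigma^{-1}(K)=\emptyset,\\
b_ve_k&\text{if }\sigma^{-1}(K)=\{k\},\\
e_k+(b_v-1)e_{k'}&\text{if $k<k'$ are the two smallest elements of }\sigma^{-1}(K).
\end{cases}
\]
The hypothesis ensures that $\gamma_v^\top\one=b_v$, and that $(\gamma_v)_k\ne0$ if $v$ is active.
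Put $u_v=e_k/(\gamma_v)_k$ for active $v$ and $u_v=0$ otherwise, and set
\begin{equation}\label{eq:constr}
B^{[\mu\nu]}=\sum_{w\in\cV_\nu}\gamma_w,
\qquad
M^{[\mu\nu]}=\sum_{v\in\cV_\mu}\sum_{w\in\cV_\nu}a_{wv}\,u_v\gamma_w^\top.
\end{equation}
Vectors attached to different slopes of one block have disjoint supports.
Hence \eqref{eq:c1} holds, and \eqref{eq:c2} becomes
\[
(\gamma_v^\top u_v-1)\,a_{wv}\,\gamma_w^\top y=0,\qquad y\in W_w.
\]
If $v$ is active, the first factor vanishes.
If $v$ is not active and $a_{wv}\ne0$, then $w$ is not active either.
In that case $u_w=0$, so $W_w$ is spanned by $P_w\one$, and $\gamma_w^\top P_w\one=b_w=0$.
The method is exact by Theorem~\ref{thm:char}.
Using every forward stage twice gives the bound $2s$.

(b) By (a) and Remark~\ref{rem:ext}, the minimum over all extensions and node maps is $\sum_K\max_\nu n_{(\nu,K)}=s_{\mathrm a}+s_{\mathrm z}$.
In \eqref{eq:constr}, the quantities $\gamma_w$ and $a_{wv}$ depend on $w=(\nu,L)$ only through $L$ and $b_w$.
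This gives the last assertion.
\end{proof}

\begin{remark}
Suppose that the matrices $a^{[\nu]}$ are strictly lower triangular.
For active $v=(\nu,K)$ and $w=(\kappa,L)$, the relation $a_{wv}\ne0$ then implies $\min K<\min L$.
Since $u_v=0$ for all other slopes, the method \eqref{eq:constr} is explicit backward in time.
\end{remark}

\subsection{Reduction to PRK methods}

We turn to the question of how many different tableaux are needed.
A \emph{grouping} is a partition of each set $\cN_\mu$ into groups.
A GPRK method \emph{respects} it if $(A^{[\mu\nu]},B^{[\mu\nu]})=(A^{[\mu\kappa]},B^{[\mu\kappa]})$ whenever $\nu$ and $\kappa$ lie in the same group of $\cN_\mu$.
PRK methods correspond to leaving every $\cN_\mu$ undivided.
From here on, $s$ is the number of stages of the original forward method.

For two blocks $\nu,\kappa$, an admissible $f$, and a smooth scalar function $g$ that depends only on the blocks in $D_\nu\cap D_\kappa$, put
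\begin{equation}\label{eq:R}
R(x_n,h)=\sum_{i=1}^s\bigl(b_i^{[\nu]}-b_i^{[\kappa]}\bigr)g(X_i).
\end{equation}
Let $q_{\nu\kappa}\in\{0,1,\dots,\infty\}$ be the supremum of the integers $q$ such that $R(x_n,h)=O(h^q)$ for every such $f$, $g$ and $x_n$.
We call $\nu$ and $\kappa$ \emph{compatible} if
\begin{equation}\label{eq:compat}
\sum_{i\in K}b_i^{[\nu]}=\sum_{i\in K}b_i^{[\kappa]}
\quad\text{for every $(D_\nu\cap D_\kappa)$-class $K$.}
\end{equation}
For the full pattern and distinct stages, this means $b^{[\nu]}=b^{[\kappa]}$.

\begin{lemma}\label{lem:compat}
We have $q_{\nu\kappa}=\infty$ if and only if $\nu$ and $\kappa$ are compatible.
In that case \eqref{eq:R} is always zero.
\end{lemma}

\begin{proof}
If \eqref{eq:compat} holds, then $R=0$ by Lemma~\ref{lem:sep}(a).
Conversely, let $q_{\nu\kappa}=\infty$.
Take $f=f_*$ and $x_n=0$, and let $g$ run through the finitely many monomials of degree less than $s$ in the blocks of $D_\nu\cap D_\kappa$.
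Each $R(0,h)$ is analytic with zero Taylor series, and so vanishes for small $h$.
Fix such an $h>0$.
By linearity we may take for $g$ the polynomial of Lemma~\ref{lem:sep}(b), which gives \eqref{eq:compat}.
\end{proof}

To merge several weight vectors into one, we use stages assembled from different forward stages.
Put $X_0=x_n$ and $a_{0j}^{[\mu]}=0$, and define
\[
X_\alpha=\bigl(X_{\alpha_1}^{[1]},\dots,X_{\alpha_m}^{[m]}\bigr),
\qquad \alpha\in\Omega=\{0,1,\dots,s\}^m.
\]
These are the stages of an extension with coefficients $a_{\alpha_\mu j}^{[\mu]}$, and they require no new evaluation of $f$.
We identify $i\in\{1,\dots,s\}$ with $(i,\dots,i)$ and regard $b^{[\nu]}$ as an element of $\bbR^\Omega$.
For $\beta\in\bbR^\Omega$ we write $\langle\beta,g\rangle=\sum_\alpha\beta_\alpha g(X_\alpha)$.

For $E\subset\{1,\dots,m\}$, let $\alpha^E$ be $\alpha$ with its entries outside $E$ replaced by $0$.
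Let $\pi_E$ be the linear map of $\bbR^\Omega$ that sends the coordinate vector of $\alpha$ to that of $\alpha^E$.
Then $\pi_E\pi_{E'}=\pi_{E\cap E'}$.
For a nonempty set $G$ of blocks, define
\begin{equation}\label{eq:beta}
\beta^G=\sum_{\kappa\in G}Q_\kappa b^{[\kappa]},
\qquad
Q_\kappa=\pi_{D_\kappa}\prod_{\rho\in G,\ \rho>\kappa}(I-\pi_{D_\rho}).
\end{equation}
The idea comes from the known fact that consistent marginals extend to a signed measure; see, for instance,~\cite{ab11}.
We need a version with an error estimate.

\begin{lemma}\label{lem:glue}
Let $q_G=\min_{\nu,\kappa\in G}q_{\nu\kappa}$.
Let $f$ be admissible, let $\nu\in G$, and let $g$ be a smooth function of the blocks in $D_\nu$.
For each $x_n$, the number $\langle\beta^G-b^{[\nu]},g\rangle$ is zero if $q_G=\infty$, and is $O(h^{q_G})$ otherwise.
\end{lemma}

\begin{proof}
The sum of the $Q_\kappa$ telescopes to $I-\prod_{\rho\in G}(I-\pi_{D_\rho})$, and $\pi_{D_\nu}$ annihilates this last product.
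Therefore
\[
\pi_{D_\nu}\bigl(\beta^G-b^{[\nu]}\bigr)
=\sum_{\kappa\in G}\pi_{D_\nu}Q_\kappa\bigl(b^{[\kappa]}-b^{[\nu]}\bigr).
\]
Applying $\pi_{D_\nu}$ does not change the pairing with $g$.
The right-hand side is a linear combination of vectors $\pi_E(b^{[\kappa]}-b^{[\nu]})$ with $E\subset D_\nu\cap D_\kappa$.
Let $g_E$ be obtained from $g$ by freezing the blocks outside $E$ at their values in $x_n$.
Then
\[
\bigl\langle\pi_E(b^{[\kappa]}-b^{[\nu]}),g\bigr\rangle=\sum_{i=1}^s\bigl(b_i^{[\kappa]}-b_i^{[\nu]}\bigr)g_E(X_i),
\]
which has the form \eqref{eq:R}.
The claim follows from the definition of $q_{\nu\kappa}$ and Lemma~\ref{lem:compat}.
\end{proof}

Let $\eta\le2^m-1$ be the number of sets other than $\{1,\dots,m\}$ that are intersections of one or more of the $D_\nu$.

\begin{theorem}\label{thm:share}
Fix a pattern, a forward PRK method and a grouping.
Let $q$ be the minimum of $q_{\nu\kappa}$ over all pairs that lie in a common group.
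An exact GPRK method respecting the grouping exists if and only if all these pairs are compatible, that is, $q=\infty$.
More precisely, the following hold for $T>0$, $h=T/N$ and $\lambda_N=\nabla_xC(x_N)$.
\begin{enumerate}
\item[(a)] There is a GPRK method with at most $(\eta+2)s$ stages that respects the grouping and is exact if $q=\infty$.
If $q<\infty$, it satisfies
\[
\|\lambda_0-\nabla_\theta C(x_N(\theta))\|=O(h^q)\qquad(h\to0)
\]
for every admissible problem whose numerical solutions $x_0,\dots,x_N$ remain in a fixed bounded set.
\item[(b)] If $q<\infty$, there are such a problem, with linear $C$, and a constant $c_0>0$ such that every GPRK method respecting the grouping satisfies, for all small $h$,
\[
\|\lambda_0-\nabla_\theta C(x_N(\theta))\|\ge c_0h^q.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion follows from (a), (b), Lemma~\ref{lem:compat} and the last statement of Theorem~\ref{thm:char}.

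(a) Put $\beta^{[\mu\nu]}=\beta^G$, where $G$ is the group of $\cN_\mu$ containing $\nu$.
Write $\lambda=\lambda_{n+1}$, $J_j=\nabla f(X_j)$ and $J_\alpha^{[\nu\mu]}=\nabla_{x^{[\mu]}}f^{[\nu]}(X_\alpha)$.
Consider the formula
\begin{align}
F_\alpha^{[\mu]}&=\sum_{\nu\in\cN_\mu}\beta_\alpha^{[\mu\nu]}\bigl(J_\alpha^{[\nu\mu]}\bigr)^\top\lambda^{[\nu]},
\qquad V_j=J_j^\top\Lambda_j-J_j^\top\lambda,\notag\\
\Lambda_i^{[\mu]}&=\lambda^{[\mu]}+h\sum_{\alpha\in\Omega}a_{\alpha_\mu i}^{[\mu]}F_\alpha^{[\mu]}
+h\sum_{j=1}^sa_{ji}^{[\mu]}V_j^{[\mu]},\qquad i=1,\dots,s,\label{eq:s1}\\
\lambda_n&=\lambda+h\sum_{\alpha\in\Omega}F_\alpha+h\sum_{j=1}^sV_j.\label{eq:s2}
\end{align}
This has the form \eqref{eq:back}.
It has the $s$ stages $\Lambda_i$, with nodes $X_i$.
It has one further stage at each $X_\alpha$ that is an original stage or lies in the support of some $\beta^{[\mu\nu]}$; these stages have the value $\lambda$ and correspond to zero rows of $M^{[\mu\nu]}$.
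By \eqref{eq:beta}, the supports consist of points $(i,\dots,i)^E$ with $E$ an intersection of some of the $D_\nu$.
There are thus at most $(\eta+2)s$ stages.
The coefficients depend on $\nu$ only through $\beta^{[\mu\nu]}$, so the grouping is respected.

Let $\Delta_\alpha$ be the derivative of $X_\alpha$ with respect to $x_n$ in a direction $\delta$, so that
\[
\Delta_\alpha^{[\mu]}=\delta^{[\mu]}+h\sum_{i=1}^sa_{\alpha_\mu i}^{[\mu]}(J_i\Delta_i)^{[\mu]}.
\]
Take the inner product of $\Lambda_i-\lambda$, as given by \eqref{eq:s1}, with $J_i\Delta_i$ and sum over $i$:
\[
\sum_iV_i^\top\Delta_i=\sum_\alpha F_\alpha^\top(\Delta_\alpha-\delta)+\sum_jV_j^\top(\Delta_j-\delta).
\]
After cancellation, \eqref{eq:s2} gives $\lambda_n^\top\delta=\lambda^\top\delta+h\sum_\alpha F_\alpha^\top\Delta_\alpha$.
Subtracting the derivative of $\lambda^\top\Phi_h$, we obtain
\begin{equation}\label{eq:defect}
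\lambda_n^\top\delta-\lambda^\top\nabla\Phi_h(x_n)\delta
=h\sum_{\nu=1}^m\sum_{\mu\in D_\nu}\sum_{\alpha\in\Omega}
\bigl(\beta_\alpha^{[\mu\nu]}-b_\alpha^{[\nu]}\bigr)
(\lambda^{[\nu]})^\top J_\alpha^{[\nu\mu]}\Delta_\alpha^{[\mu]}.
\end{equation}

The system $\dot x=f(x)$, $\dot\delta=\nabla f(x)\delta$, with blocks $(x^{[\mu]},\delta^{[\mu]})$, is admissible, and its stages are $(X_\alpha,\Delta_\alpha)$.
For $\mu\in D_\nu$, the function $(x,\delta)\mapsto(\lambda^{[\nu]})^\top\nabla_{x^{[\mu]}}f^{[\nu]}(x)\,\delta^{[\mu]}$ depends only on the blocks in $D_\nu$.
Lemma~\ref{lem:glue} therefore applies to each sum over $\alpha$ in \eqref{eq:defect}.
If $q=\infty$, the method is exact.

If $q<\infty$, we get $S_h(x)-\nabla\Phi_h(x)^\top=O(h^{q+1})$ for every $x$.
This difference is smooth in $(x,h)$, so by Taylor's theorem the bound is uniform on compact sets.
Both matrices have norm at most $1+c_1h$ there, for some constant $c_1$.
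Replacing the $N$ factors one at a time bounds the difference of their products by $Ne^{c_1T}O(h^{q+1})=O(h^q)$.
Since $\lambda_N$ is bounded, (a) follows.

(b) Choose $\nu,\kappa$ in one group of some $\cN_\mu$ with $q_{\nu\kappa}=q$.
Then $\nu\ne\kappa$ and $\mu\in D_\nu\cap D_\kappa$.
There are $f$, $g$ and a point $\bar x$ for which \eqref{eq:R} is not $O(h^{q+1})$.
By Taylor's theorem, $R(x,h)=h^q\widetilde R(x,h)$ with $\widetilde R$ smooth and $\widetilde R(\bar x,0)\ne0$.
After scaling $g$, we may assume that $\widetilde R\ge1$ for $x$ in a ball about $\bar x$ and small $h$.

Append scalar variables $z_0,z_1,z_2$ to the blocks $\mu,\nu,\kappa$, respectively, and consider the admissible problem
\begin{equation}\label{eq:test}
\dot x=\varepsilon f(x),\qquad \dot z_0=0,\qquad \dot z_1=\dot z_2=z_0\,g(x),
\qquad C=z_1-z_2,
\end{equation}
with initial values $x=\bar x$ and $z_0=z_1=z_2=0$.
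Each step moves $x$ by $O(\varepsilon h)$.
We fix $\varepsilon>0$ so small that $x_0,\dots,x_N$ stay in the ball for all small $h$.
The derivative of the computed final value of $C$ with respect to the initial value of $z_0$ is
\begin{equation}\label{eq:lower}
h\sum_{n=0}^{N-1}R(x_n,\varepsilon h)\ge T\varepsilon^qh^q.
\end{equation}

Now apply any GPRK method that respects the grouping.
The vector field does not depend on $z_1$ or $z_2$, so the corresponding adjoint components equal $1$ and $-1$ at all stages and steps.
The $z_0$-component of $l_k^{[\mu\rho]}$ is therefore $g(X_{\sigma(k)})$ for $\rho=\nu$, its negative for $\rho=\kappa$, and zero otherwise.
Since $B^{[\mu\nu]}=B^{[\mu\kappa]}$, these contributions cancel, and the $z_0$-component of $\lambda_0$ is zero.
Comparison with \eqref{eq:lower} proves (b).
\end{proof}

\begin{remark}
By Theorem~\ref{thm:share}, the least number of distinct tableaux that an exact method uses for $\lambda^{[\mu]}$ is the chromatic number of the graph on $\cN_\mu$ whose edges are the incompatible pairs.
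For the full pattern it is the number of distinct vectors $(b_{(\nu,K)})_K$.
In that case the method of Theorem~\ref{thm:stages}(b) minimizes the number of tableaux and the number of stages at the same time.
\end{remark}

A \emph{linear invariant} of \eqref{eq:ode} is a function $c^\top x$ with $c^\top f\equiv0$.
It is well known that equal weights suffice for a PRK method to conserve such functions; see, for example,~\cite{hks15}.
We say that a solver for \eqref{eq:adj}, of any kind, \emph{preserves constant solutions} if it returns $\lambda_0=c$ whenever $\lambda_N=c$ and $\nabla f(x)^\top c=0$ for all $x$.
RK and PRK methods have this property, whatever step sizes and evaluation points they use.
So do consistent linear multistep methods started by them.

\begin{corollary}\label{cor:prk}
For any pattern and any consistent forward PRK method, the following are equivalent.
\begin{enumerate}
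\item[(i)] Some PRK method for the adjoint system is exact.
\item[(ii)] Every two blocks are compatible.
\item[(iii)] The forward method conserves every linear invariant of every admissible system.
\end{enumerate}
If they fail, then $q=\min_{\nu,\kappa}q_{\nu\kappa}$ is finite.
Some PRK method then has gradient error $O(h^q)$ in the sense of Theorem~\ref{thm:share}(a), and the lower bound $c_0h^q$ of Theorem~\ref{thm:share}(b) holds for every solver that preserves constant solutions.
\end{corollary}

\begin{proof}
If $D_\nu\cap D_\kappa=\emptyset$, then \eqref{eq:compat} follows from consistency.
Every other pair lies in some $\cN_\mu$.
Theorem~\ref{thm:share}, with every $\cN_\mu$ undivided, therefore gives the equivalence of (i) and (ii) and the upper bound.

Assume (ii) and let $c^\top f\equiv0$.
Lemma~\ref{lem:glue} with $G=\{1,\dots,m\}$ yields
\[
c^\top(x_{n+1}-x_n)=h\sum_{\nu}\bigl\langle b^{[\nu]},(c^{[\nu]})^\top f^{[\nu]}\bigr\rangle
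=h\langle\beta^G,c^\top f\rangle=0,
\]
which is (iii).
Conversely, let $g$ be as in \eqref{eq:R}, and append variables with $\dot z_1=\dot z_2=g(x)$ to the blocks $\nu$ and $\kappa$.
One step changes the invariant $z_1-z_2$ by $hR(x_n,h)$.
Hence (iii) implies $q_{\nu\kappa}=\infty$, and (ii) follows from Lemma~\ref{lem:compat}.

Finally, the function $C$ in \eqref{eq:test} is a linear invariant.
A solver that preserves constant solutions returns $\lambda_0=\lambda_N$, whose $z_0$-component is zero.
The lower bound again follows from \eqref{eq:lower}.
\end{proof}

\section{Examples}
\label{sec:examples}

The three examples below concern vanishing weights, the order barrier and the need for new evaluation points.

\begin{exam}[RK methods with vanishing weights]
Let $m=1$.
The explicit midpoint rule has $a_{21}=1/2$ and $b=(0,1)^\top$, so $s_{\mathrm a}=2$ and $s_{\mathrm z}=1$.
With $J_i=\nabla f(X_i)$, the construction \eqref{eq:constr} gives the RK method
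\[
\Lambda_2=\Lambda_3=\lambda_{n+1},\qquad
\Lambda_1=\lambda_{n+1}+\tfrac h2J_2^\top\Lambda_3,\qquad
\lambda_n=\lambda_{n+1}+h\bigl(J_1^\top\Lambda_1-J_1^\top\Lambda_2+J_2^\top\Lambda_3\bigr).
\]
It is exact, and no two-stage RK method is.
The fifth-order Dormand--Prince method~\cite{dp80} has six distinct active stages, of which only the second has weight zero.
Its smallest exact RK adjoint has seven stages.
\end{exam}

\begin{exam}[Spatially partitioned embedded RK methods]
These methods~\cite{km13} have $m=2$ and $a^{[1]}=a^{[2]}=a$.
Take the full pattern, and suppose that $(a,b^{[1]})$ has order at least $p+1$ while $(a,b^{[2]})$ has order exactly $p\ge1$.
The quantity $hR$ is the difference of the two RK results for an appended equation $\dot z=g(x)$, and is therefore $O(h^{p+1})$.
Taking for $g$ a component of a suitable $f$ shows that it is not always $O(h^{p+2})$.
Thus $q=p$.
The use of a GPRK method for this class in~\cite[Example~3]{mm21} cannot be avoided by adding stages to a PRK method.
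On the problem \eqref{eq:test}, every PRK adjoint has a gradient error of at least $c_0h^p$, however finely it subdivides the steps.
\end{exam}

\begin{exam}[A method with unequal weights and an exact PRK adjoint]\label{ex:top}
Let $m=3$ and $D_\nu=\{1,2,3\}\setminus\{\nu\}$.
Let $X_i$ be $x_n$ with its $i$th block replaced by $x_{n+1}^{[i]}$, and consider
\[
x_{n+1}^{[\nu]}=x_n^{[\nu]}+\frac h2\sum_{i\ne\nu}f^{[\nu]}(X_i).
\]
For the Euler top this is the discretization of Hirota and Kimura~\cite{hk00}.
It is a three-stage PRK method with $b_\nu^{[\nu]}=0$ and $b_i^{[\nu]}=1/2$ for $i\ne\nu$.
The $\nu$th row of $a^{[\nu]}$ is $(b^{[\nu]})^\top$ and the other rows vanish.

The classes of $\sim_\mu$ are $\{\mu\}$ and its complement, and each has weight $1/2$ for both blocks $\nu\ne\mu$.
All pairs are therefore compatible, and an exact PRK adjoint exists.
It cannot use the nodes $X_1,X_2,X_3$ alone.
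Indeed, the $D_\nu$-classes are singletons, so \eqref{eq:c1} would force the entries of $B^{[31]}=B^{[32]}$ at the node $X_1$ to sum both to $b_1^{[1]}=0$ and to $b_1^{[2]}=1/2$.

One more node, $X_0=x_n$, is enough.
Number the adjoint stages from $0$ to $3$, take $\sigma(k)=k$, and put
\[
B^{[\mu\nu]}=\tfrac12(-1,1,1,1)^\top,\qquad
M_{kj}^{[\mu\nu]}=\begin{cases}1/2&\text{if }j=\mu\text{ and }k\notin\{0,\mu\},\\0&\text{otherwise.}\end{cases}
\]
The $D_\nu$-classes of this extension are $\{0,\nu\}$ and two singletons, which gives \eqref{eq:c1}.
Summing the identity $B_k^{[\mu\nu]}M_{kj}^{[\nu\kappa]}=a_{jk}^{[\nu]}B_j^{[\nu\kappa]}$ over the indices $k$ in a class gives \eqref{eq:c2}.
Hence this four-stage PRK method is exact.
\end{exam}

\section{Concluding remarks}
\label{sec:conclusion}

We have characterized the exact GPRK adjoints of an arbitrary PRK method.
Vanishing weights never prevent their existence, and for fully coupled systems they cost exactly $s_{\mathrm z}$ additional stages.
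For a consistent forward method, the only obstruction to an exact PRK adjoint is a failure to conserve linear invariants.
The order of that failure is the best order of gradient error that a PRK method can achieve.

The necessity statements concern formulas that work in every dimension; for a single system or for fixed block dimensions, weaker conditions may suffice.
Also, the stage counts refer to methods in GPRK form.
They are not lower bounds on the cost of reverse-mode differentiation, which handles vanishing weights without additional stages by leaving that form~\cite{mmy21,nrs20,ss16}.

\begin{thebibliography}{99}

\bibitem{ab11}
S.~Abramsky, A.~Brandenburger,
The sheaf-theoretic structure of non-locality and contextuality,
New J. Phys. 13 (2011) 113036.

\bibitem{br11}
J.~Berstel, C.~Reutenauer,
Noncommutative Rational Series with Applications,
Cambridge University Press, 2011.

\bibitem{dp80}
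J.R.~Dormand, P.J.~Prince,
A family of embedded Runge--Kutta formulae,
J. Comput. Appl. Math. 6 (1980) 19--26.

\bibitem{ha00}
W.W.~Hager,
Runge--Kutta methods in optimal control and the transformed adjoint system,
Numer. Math. 87 (2000) 247--282.

\bibitem{hw96}
E.~Hairer, G.~Wanner,
Solving Ordinary Differential Equations II: Stiff and Differential-Algebraic Problems,
second edition, Springer, Berlin, 1996.

\bibitem{hk00}
R.~Hirota, K.~Kimura,
Discretization of the Euler top,
J. Phys. Soc. Japan 69 (2000) 627--630.

\bibitem{hks15}
W.~Hundsdorfer, D.I.~Ketcheson, I.~Savostianov,
Error analysis of explicit partitioned Runge--Kutta schemes for conservation laws,
arXiv:1310.7168 (2013).

\bibitem{km13}
D.I.~Ketcheson, C.B.~Macdonald, S.J.~Ruuth,
Spatially partitioned embedded Runge--Kutta methods,
SIAM J. Numer. Anal. 51 (2013) 2887--2910.

\bibitem{mmy21}
T.~Matsubara, Y.~Miyatake, T.~Yaguchi,
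Symplectic adjoint method for exact gradient of neural ODE with minimal memory,
in: Advances in Neural Information Processing Systems 34, 2021; arXiv:2102.09750.

\bibitem{mm21}
T.~Matsuda, Y.~Miyatake,
Generalization of partitioned Runge--Kutta methods for adjoint systems,
arXiv:2003.09789 (2020).

\bibitem{nrs20}
M.~Narayanamurthi, U.~R\"omer, A.~Sandu,
Goal-oriented a posteriori estimation of numerical errors in the solution of multiphysics systems,
arXiv:2001.08824 (2020).

\bibitem{ss16}
J.M.~Sanz-Serna,
Symplectic Runge--Kutta schemes for adjoint equations, automatic differentiation, optimal control, and more,
SIAM Rev. 58 (2016) 3--33.

\bibitem{tsl24}
B.K.~Tran, B.S.~Southworth, M.~Leok,
On properties of adjoint systems for evolutionary PDEs,
arXiv:2404.02320 (2024).

\end{thebibliography}

\end{document}
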